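\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Memoryless Social Learning by Imitation on Arbitrary Connected Networks of Known Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider social learning in which each agent holds a fixed private belief, shows her neighbors only a binary decision, and remembers nothing else. For bounded log-likelihood ratios and a known network size $N$, we construct an imitation rule whose long-run consensus follows the Bayesian posterior of all signals to any prescribed accuracy. This holds on every connected undirected network, even one that an adversary rewires. When the normalized average log-likelihood ratio has magnitude at least $\epsilon$, the rule can be tuned to reach the centralized decision from any initial state with error probability $\delta$. The time needed is $N^4(3/\delta)^{1+1/\epsilon}$, up to factors logarithmic in this quantity. We then prove lower bounds for all monotone rules that respond non-negligibly to a single dissenting neighbor and succeed from every initial state. For $1/N\le\epsilon\le1/6$ and $\delta$ below a fixed inverse power of $N$, such rules need time $\delta^{-\Omega(1/\epsilon)}$ already on a static ring. On adversarially rewired networks their optimal time is $\delta^{-(1+o(1))/\epsilon}$ when $\epsilon\to0$ and $\log N\ll\log(1/\delta)\ll\epsilon N$, and the proposed rule attains it.
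\end{abstract}

\section{Introduction}

A central question in social learning is whether agents who only observe their neighbors can decide as well as a detector that sees every private signal. The answer depends on how much the agents may communicate and remember.

Existing methods fall into two groups according to memory. In the first, agents keep beliefs or other real-valued statistics. This group includes Bayesian agents \cite{mst} and agents who average beliefs \cite{jadbabaie}. With such memory, one-bit messages suffice. Wang and Djuri\'c \cite{wang} reach the optimal decision by gossiping binary actions, and Zhu and Chen \cite{zhu} attain the centralized error exponents on every connected network.

In the second group, the current decision is the only variable that an agent keeps. Majority dynamics aggregates information on some networks and fails on others \cite{mnt}. Voters with fixed conflicting preferences approach consensus slowly \cite{masuda}, and site-dependent fitness has been studied in the Moran process \cite{kaveh}. Lower bounds for whole classes of memoryless rules are known for spreading the bit of one source in a well-mixed population, where about $N$ rounds are needed \cite{becchetti,darchivio}. With conflicting sources and arbitrary initial states, permanent agreement on the majority is impossible when only opinions are visible \cite{korman}.

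Cao and Liu \cite{cao} used evolutionary game theory to pursue the accuracy of the first group with the resources of the second. Their death-birth rule reproduces the centralized decision under a mean field approximation on regular networks. That approximation treats each neighborhood as a fresh sample of the population. It leaves open whether any memoryless rule can reach the centralized decision on an actual network, where like-minded agents may be clustered, and how long this must take.

In this work, we answer the first question for bounded log-likelihood ratios and known $N$, and the second for a broad class of imitation rules. Let $\epsilon$ be the margin of the centralized test and $\delta$ the allowed probability of departing from its decision. All guarantees are required from every initial state.
\begin{itemize}
\item We give a rule that samples the Bayesian posterior, or any tempered version of it, to any accuracy, for every connected undirected network and every placement of beliefs (Theorem~\ref{thm:upper}). For fixed $\epsilon$ and $\delta$ it reaches the centralized decision in time $O(N^4)$.
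\item For $1/N\le\epsilon\le1/6$ and $\delta$ below a fixed inverse power of $N$, every rule in the class needs time $\delta^{-\Omega(1/\epsilon)}$ on a static ring (Theorem~\ref{thm:lower}(i)). The class contains the death-birth rule of \cite{cao} with arbitrary fitness and added mutation, so no redesign of the utilities avoids this cost.
\item On adversarially rewired networks, we determine the optimal time in the class to be $\delta^{-(1+o(1))/\epsilon}$ as $\epsilon\to0$ with $\log N\ll\log(1/\delta)\ll\epsilon N$ (Theorem~\ref{thm:lower}(ii)).
\end{itemize}

The construction draws on two known ideas. One is the invariance of fixation probabilities under balanced migration \cite{maruyama,lieberman}, which we express through a product martingale, as in \cite{houch}. Our switching rates are those of weakly coupled subpopulations \cite{slatkin}. The other is that rare mutations turn a ratio of fixation probabilities into stationary odds \cite{sella,fudenberg}; a similar device appears in finite-memory testing \cite{hellman}. The new step is to let each agent act as a subpopulation whose size encodes her belief, and to cancel the resulting common bias through the mutation rates.

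\section{Problem Formulation}

There are $N\ge2$ agents and an unknown state $\theta\in\{0,1\}$ with uniform prior. The private signals are conditionally independent given $\theta$. Let $p_v$ be the probability of $\theta=0$ given the signal of agent $v$. We assume that the log-likelihood ratios have a known bound $\ell_{\max}$, and we call
\[
\ell_v=\frac1{\ell_{\max}}\log\frac{1-p_v}{p_v}\in[-1,1]
\]
the belief of $v$. From now on the beliefs are arbitrary fixed numbers, and probabilities refer to the dynamics.

\subsection{The Centralized Detector}

Let $\lambda=N^{-1}\sum_v\ell_v$. The posterior odds of $\theta=1$ are $\exp(\ell_{\max}N\lambda)$. The centralized decision $\hat\theta_c$ is therefore $1$ if $\lambda>0$ and $0$ if $\lambda<0$.

The decisions of the agents form a state $x\in\{0,1\}^N$. The consensus states are $\zero$ and $\one$, and all other states are \emph{mixed}. We write $|x|$ for the number of ones and $x^v$ for $x$ with the decision of $v$ reversed. For $\beta>0$, let $\Pi_\beta$ be the distribution on $\{\zero,\one\}$ with
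\[
\Pi_\beta(\one)/\Pi_\beta(\zero)=e^{\beta N\lambda}.
\]
This is the posterior when $\beta=\ell_{\max}$. For $\lambda\ne0$ it concentrates on $\hat\theta_c$ as $\beta$ grows.

\subsection{A Framework for Memoryless Learning}

Cao and Liu \cite{cao} ask for an algorithm that is local (\texttt{P1}), communicates only binary decisions (\texttt{P2}), and agrees with the centralized detector (\texttt{P3}). We formalize these requirements as follows.

Each agent has a Poisson clock of rate one, so a unit of time corresponds to $N$ slots in \cite{cao}. When her clock rings, an agent with belief $\ell$, decision $x_v$ and $k$ neighbors, of whom $j$ disagree with her, switches with probability $c(\ell,x_v,j,k)$. The function $c$ is the \emph{rule}. It may depend on $N$ and on the target accuracy.

A \emph{static} network is a connected undirected graph. In a \emph{time-varying} network, the graph at time $t$ is chosen by an adversary who knows the beliefs and all decisions before $t$. It must be connected and undirected at all times. Static networks are a special case. We write $X_t$ for the state at time $t$ and $\LL$ for the generator.

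\begin{defn}
A rule \emph{learns in time $T$}, with margin $\epsilon$ and error $\delta$, on a given network if the following holds whenever $|\lambda|\ge\epsilon$. For every initial state and each $t\ge T$, with probability at least $1-\delta$ all decisions at time $t$ equal $\hat\theta_c$.
\end{defn}

The lower bounds only involve agents with two neighbors. For them, put
\[
b_\ell(j)=c(\ell,0,j,2),\qquad a_\ell(j)=c(\ell,1,j,2),\qquad s_\ell=a_\ell(1)+b_\ell(1).
\]

\begin{defn}
Let $\Gamma\ge1$. A rule is a \emph{$\Gamma$-imitation rule} if, for every $\ell$, the numbers $a_\ell(j)$ and $b_\ell(j)$ are nondecreasing in $j$ and at most $\Gamma s_\ell$.
\end{defn}

Thus more opposition never discourages a switch, and a split neighborhood is not ignored. The death-birth rule of \cite{cao} has $\Gamma=1$ for any positive fitness function. This remains true if agents sometimes draw a decision independently of their neighbors, or skip updates, with probabilities that depend on their beliefs. Monotone rules that sample $m$ neighbors with replacement have $\Gamma=2^m$. Agents with different beliefs may move at arbitrarily different speeds.

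\section{Algorithm Development and Equilibrium Analysis}

Fix $\beta>0$ and $0<\mu\le1$. Put $\gamma=1/(2N^2)$ and $\mu'=\mu e^{-\beta N-1}$. Agent $v$ computes
\[
h_v=\beta(1+\ell_v)+\frac1N,\qquad B_v=\frac{\gamma}{1-e^{-h_v}},\qquad A_v=\frac{\gamma}{e^{h_v}-1}.
\]
When $j$ neighbors disagree with her, she switches
\begin{equation}\label{rule}
0\to1\ \text{ with probability }B_v(j+\mu'),\qquad 1\to0\ \text{ with probability }A_v(j+\mu).
\end{equation}
These are probabilities because $A_v\le B_v\le1/N$. We call the terms in $j$ imitation and the terms in $\mu,\mu'$ mutation.

Rule \eqref{rule} is a $2$-imitation rule. Since it is affine in $j$, an agent can run it by reading one random neighbor per update. Its imitation part is a death-birth update in which $v$ assigns fitness $B_v$ to decision $1$ and $A_v$ to decision $0$, and abandons her decision with probability equal to the total fitness of her neighbors. Every agent favors decision $1$, whatever her signal. Her belief sets only the strength of this preference, and the inequality $\mu'<\mu$ compensates for the common part.

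Define
\[
S(x)=\sum_vh_vx_v,\qquad Z(x)=e^{-S(x)},\qquad H=S(\one)=\beta N(1+\lambda)+1,\qquad \kappa=\frac1{4N^3}.
\]
The rates satisfy $B_ve^{-h_v}=A_v$ and
\[
A_vh_v\le\gamma,\qquad \gamma(1+h_v/2)\le B_vh_v\le\gamma(1+h_v).
\]
Imitation along a link with $x_u=1$ and $x_v=0$ therefore makes the following contributions to the drifts:
\begin{align}
\text{to }\LL Z:&\quad Z\,[B_v(e^{-h_v}-1)+A_u(e^{h_u}-1)]=0,\label{dZ}\\
\text{to }\LL S:&\quad B_vh_v-A_uh_u\ge\kappa,\label{dS}\\
\text{to }\LL(ZS):&\quad Z\,(A_vh_v-B_uh_u)\le-\kappa Z.\label{dZS}
\end{align}
These relations hold link by link, so the topology does not enter. Connectivity is used only to ensure that every mixed state has such a link.

\begin{thm}\label{thm:upper}
Consider rule \eqref{rule} on any static or time-varying network.

(i) For all beliefs, all initial states and all $t\ge1/\mu$,
\[
\big\|\Pr(X_t\in\cdot)-\Pi_\beta\big\|_{\rm TV}\le104N^3(2\beta N+1)\mu+\exp\Big(-\frac{\mu e^{-\beta N}t}{6N}\Big).
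\]

(ii) For $0<\epsilon,\delta<1$, take $\beta N=\epsilon^{-1}\log(3/\delta)$ and $\mu=\delta/(312N^3(2\beta N+1))$. Then the rule learns with margin $\epsilon$ and error $\delta$ in time
\[
T=O\big(N^4\epsilon^{-1}\log^2(3/\delta)\,(3/\delta)^{1+1/\epsilon}\big).
\]
\end{thm}

\begin{proof}
(i) Since $1\le H\le2\beta N+1$, we may assume $104N^3H\mu\le1$. Let $\chi$ be the indicator of the mixed states, and put
\[
f=\frac{1-Z}{1-e^{-H}},\qquad q_1=\frac{\gamma N\mu'}{1-e^{-H}},\qquad q_0=\frac{\gamma N\mu e^{-H}}{1-e^{-H}},\qquad q=q_0+q_1.
\]
Then $f(\zero)=0$, $f(\one)=1$ and $q_1/q=\Pi_\beta(\one)$. By \eqref{dZ}, only mutations contribute to
\[
\LL f=\frac{\gamma Z}{1-e^{-H}}\big[\mu'(N-|x|)-\mu|x|\big].
\]
At both consensus states this equals $q_1(1-f)-q_0f$. At mixed states each of the two expressions has absolute value at most $\mu Z$, because $1-f\le Z$ and $e^{-H}\le Z$. Hence
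\begin{equation}\label{Lf}
|\LL f+q(f-q_1/q)|\le2\mu Z\chi.
\end{equation}

To absorb the right side, use $U=ZS-He^{-H}f$. This is a concave function of $Z$ that vanishes at both consensus states, and $0\le U\le1$. A mutation of $v$ to $1$ contributes $\mu'Z(A_vh_v-\gamma S)$ to $\LL(ZS)$. A mutation to $0$ contributes $\mu Z(\gamma S-B_vh_v)$. The total contribution of mutations to $\LL U$ is thus at most
\[
3H\gamma Z\,[\mu'(N-|x|)+\mu|x|].
\]
This is at most $3Hq$ at a consensus state, and at most $\kappa Z/2$ everywhere. Together with \eqref{dZS}, it gives
\begin{equation}\label{LU}
\LL U\le3Hq-\tfrac12\kappa Z\chi.
\end{equation}
Let $\zeta=4\mu/\kappa$ and $\Phi_\pm=\pm(f-q_1/q)+\zeta U$. By \eqref{Lf} and \eqref{LU}, $\LL\Phi_\pm\le-q\Phi_\pm+4Hq\zeta$ for every connected graph. Dynkin's formula and $U\ge0$ yield
\begin{equation}\label{Ef}
|\E f(X_t)-\Pi_\beta(\one)|\le e^{-qt}+4H\zeta=e^{-qt}+64N^3H\mu.
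\end{equation}

It remains to show that mixed states are rare. On them, \eqref{dS} gives $\LL S\ge\kappa-\gamma N\mu\ge\kappa/2$. After any history, the expected time to consensus is therefore at most $\tau=2H/\kappa=8N^3H$. By repeated use of Markov's inequality, this time exceeds $u$ with probability at most $2^{-\lfloor u/(2\tau)\rfloor}$, and the integral of this bound over $u\ge0$ is $4\tau$. A consensus is left at rate at most $\mu$. Considering the last departure from consensus before $t$, if there is one, we obtain
\[
\Pr(X_t\text{ is mixed})\le\tau/t+4\mu\tau\le40N^3H\mu.
\]
The total variation distance is at most the sum of this bound and \eqref{Ef}. Finally, $q\ge\gamma N\mu'\ge\mu e^{-\beta N}/(6N)$.

(ii) The wrong consensus has $\Pi_\beta$-probability at most $e^{-\beta N\epsilon}=\delta/3$. Each term in (i) is at most $\delta/3$ once $t\ge6N\mu^{-1}e^{\beta N}\log(3/\delta)$.
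\end{proof}

\begin{rem}
Theorem~\ref{thm:upper} establishes \texttt{P1}--\texttt{P3} without a mean field approximation, regularity, or any assumption on the placement of the beliefs. With $\beta=\ell_{\max}$ and small $\mu$, the consensus is an approximate sample from the full posterior, at a cost in time that is exponential in $N$.
\end{rem}

\section{Lower Bounds on the Learning Time}

We now show that the factor $\delta^{-1/\epsilon}$ reflects a conflict faced by every imitation rule. If beliefs bias the agents strongly, a block of like-minded agents is slow to overturn (Lemma~\ref{lem:barrier}). If they bias the agents weakly, the stationary odds cannot resolve the margin (Lemma~\ref{lem:odds}).

\subsection{Preliminaries}

Let $N\ge12$, $0<\epsilon\le1/6$ and $0<\delta\le1/3$. Fix a $\Gamma$-imitation rule that learns in time $T$ on the static ring. Then $T\ge1$, because every clock must ring when the process starts from the wrong consensus. We use only the beliefs $\pm1$. Put
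\[
n=\lfloor(1-\epsilon)N/2\rfloor,\qquad d=N-2n,\qquad Q_0=N\Gamma\log(1/\delta).
\]
Then $n\ge N/3$ and $\epsilon N\le d<\epsilon N+2$. Any profile whose minority has at most $n$ agents satisfies $|\lambda|\ge\epsilon$.

The letter $C$ denotes absolute constants that may change from line to line. In the lemmas we assume $\delta\le Q_0^{-C_0}$ for a sufficiently large absolute constant $C_0$.

We index rates by agents or by their beliefs, and abbreviate $a_v=a_v(1)$ and $b_v=b_v(1)$. In this section a \emph{mutation} is a switch made with no disagreeing neighbor. Both $s_+$ and $s_-$ are positive, since otherwise some agents would never switch. Define
\[
r_v=\frac{b_v}{a_v},\qquad \rho=\max_\pm\max\Big(r_\pm,\frac1{r_\pm}\Big)\in[1,\infty],\qquad z_1=\max_\pm\frac{b_\pm(0)}{s_\pm},\qquad z_0=\max_\pm\frac{a_\pm(0)}{s_\pm}.
\]
Exchanging the decisions $0,1$ and the beliefs $\pm1$ preserves all assumptions. We call this the mirror symmetry. A \emph{run} is a maximal arc of ones.

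We use two standard facts.
\begin{itemize}
\item[(C)] Consider two spin systems. Suppose that whenever $x\le y$ and $x_v=y_v$, agent $v$ switches to $1$ at least as fast, and to $0$ at most as fast, in the second system at $y$ as in the first at $x$. Then the systems have an order-preserving coupling \cite[Ch.~III]{liggett}.
\item[(H)] Consider a reversible chain with weights $\pi$, where the conductance of an edge is the weight times the rate. The expected time spent at $y$ before hitting a state $o$ is at most $\pi(y)$ times the effective resistance between $y$ and $o$ \cite[Ch.~2]{lyons}. Suppose there are at most $N^2$ states, and each $y$ is joined to $o$ by a path of at most $N$ edges of conductance at least $\omega\pi(y)$. Then the expected hitting time of $o$ is at most $N^3/\omega$.
\end{itemize}

\begin{lem}\label{lem:mut}
Both $z_0$ and $z_1$ lie in $[1/(4NT),\,2\Gamma\delta]$.
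\end{lem}

\begin{proof}
With $n$ beliefs equal to $-1$ and the rest $+1$, the process must leave $\zero$ by time $T$ with probability at least $1/2$. It leaves at rate at most $2Nz_1$, so $z_1\ge1/(4NT)$. With the beliefs reversed, any stationary law gives $\zero$ mass at least $1-\delta$. In stationarity each agent switches equally often in both directions, so $(1-\delta)b_v(0)\le\delta\Gamma s_v$. The mirror symmetry gives the bounds on $z_0$.
\end{proof}

The dynamics need not be reversible, but Lemma~\ref{lem:mut} provides an almost invariant measure. Let $2m(x)$ be the number of links whose ends disagree, and define
\[
\eta=\sqrt\delta,\qquad w(x)=\eta^{m(x)}\prod_{v:\,x_v=1}r_v.
\]
Let $\LL_v$ be the part of the generator that switches $v$. Inequalities between measures are pointwise.

\begin{lem}\label{lem:w}
If $\rho<\infty$, then $w\LL_v\le2\Gamma\rho\eta s_v\,w$.
\end{lem}

\begin{proof}
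If $c_v$ denotes the switching rate of $v$, then $(w\LL_v)(x)=w(x^v)c_v(x^v)-w(x)c_v(x)$. When exactly one neighbor disagrees with $v$ in $x$, the two terms cancel. When none does, $w(x^v)\le\rho\eta w(x)$ and $c_v(x^v)\le\Gamma s_v$. When both do, $w(x^v)\le\rho w(x)/\eta$ and $c_v(x^v)\le2\Gamma\delta s_v$.
\end{proof}

\subsection{Strong Biases Are Slow}

\begin{lem}\label{lem:barrier}
With $\hat\rho=\min(\rho,\delta^{-1/4})$, we have $T\ge Q_0^{-C}\hat\rho^{\,n-1}$.
\end{lem}

\begin{proof}
By the mirror symmetry, assume $a_\sigma/b_\sigma=\rho$ for some belief $\sigma\in\{\pm1\}$, and write $a=a_\sigma\ge s_\sigma/2$. Give belief $\sigma$ to a block of $n$ consecutive agents and belief $+1$ to all others. Starting from $\zero$, the block must fill with ones by time $T$ with probability at least $1/2$.

By (C), this remains true if we freeze the two agents next to the block at $1$ and raise $b_\sigma(1)$ and $b_\sigma(2)$, where necessary, to $a/\hat\rho$. Call the resulting process on the block $Y$. Its rates are at most $2\Gamma a$, and its mutation rates are at most $4\Gamma\delta a$.

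We first show that the block soon becomes constant. Without mutations, no new run can appear. Consider a run that is not attached to a frozen agent. Until it vanishes or merges with another run, its length can be coupled with a birth-death chain. This chain moves up at rate $2a/\hat\rho$ and down at rate $2a$, except that it moves from length one to zero at rate $a_\sigma(2)\ge a$. By (H), all such runs are gone in expected time $O(N^4/a)$. After that, and until the block fills, the lengths $l_1,l_2\ge0$ of the two attached runs form a reversible chain with weights $\hat\rho^{-l_1-l_2}$. By (H), the block empties or fills in further expected time $O(N^3/a)$.

A mutation occurs within time $O(N^4/a)$ with probability $O(N^5\Gamma\delta)\le1/4$. So, from any state, $Y$ becomes constant within time $O(N^4/a)$ with probability at least $1/4$. By repetition, it does so within a time $t_1=Q_0^C/a\ge1$, except with probability $\delta^N$.

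Lemma~\ref{lem:w} applies to $Y$ with $\hat\rho$ in place of $\rho$, if the links to the frozen agents are counted in $m$. Starting from the empty block $\zero$, for $t\le2t_1$,
\[
\Pr(Y_t=y)\le\exp\big(4N\Gamma\delta^{1/4}at\big)\frac{w(y)}{w(\zero)}\le\frac{2w(y)}{w(\zero)}.
\]
If $y$ has a single zero, then $w(y)/w(\zero)=\hat\rho^{\,1-n}$. There are $n$ such states, and each fills at rate at most $2\Gamma a$. Hence the block fills by time $2t_1$ with probability at most $Q_0^C\hat\rho^{\,1-n}$.

Divide time into trials. A trial starts from the empty block, runs for time $t_1$, and then continues until the block is constant. It fills the block with probability at most $Q_0^C\hat\rho^{\,1-n}+\delta^N$, where $\delta^N\le\hat\rho^{\,1-n}$. At most $2T$ trials start by time $T$, and a union bound completes the proof.
\end{proof}

\subsection{Weak Biases Are Inaccurate}

\begin{lem}\label{lem:odds}
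Let $Q=\rho Q_0$. There is an absolute constant $C_1$ such that, if $T\le\delta^{-N}$ and $\delta\le Q^{-C_1}$, then
\[
(r_+/r_-)^d\ge Q^{-C}\delta^{-2}.
\]
\end{lem}

\begin{proof}
Write $A\lesssim B$ for $A\le Q^CB$. None of these constants depends on $C_1$, which is chosen last.

Number the agents along the ring. Give $v$ the belief $-1$ if $\lfloor vn/N\rfloor>\lfloor(v-1)n/N\rfloor$, and $+1$ otherwise. The number of negative beliefs in an arc $I$ then differs from $|I|n/N$ by less than one. Consequently, no three consecutive agents share a belief. Moreover,
\begin{equation}\label{balanced}
\pi(I):=\prod_{v\in I}r_v\quad\text{is within a factor $\rho^2$ of }R^{|I|/N},\qquad R:=r_+^{N-n}r_-^n.
\end{equation}
We will prove
\begin{equation}\label{goal}
z_0\lesssim\delta z_1R.
\end{equation}
Its mirror image is $z_1\lesssim\delta z_0/(r_+^nr_-^{N-n})$. Since $z_0z_1>0$, multiplying the two inequalities proves the lemma.

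Let $s\le s'$ be the two values $s_\pm$. Call the agents of the corresponding beliefs \emph{slow} and \emph{fast}, breaking a tie arbitrarily. The ratio $s'/s$ need not be bounded by a power of $Q$. Every switch of $v$ other than a mutation has rate between $s_v/(2\rho)$ and $\Gamma s_v$. We generate the switches of slow agents with clocks of rate $\Gamma s$.

The fast agents form \emph{clusters} of size one or two. Hold fixed the two slow agents adjacent to a cluster. From any state, at most two switches make the cluster agree with its left neighbor, and neither is a mutation. So the cluster is in that state after time $1/(\Gamma s')$ with probability $\gtrsim1$, with or without mutations. It follows that:
\begin{itemize}
\item[(F)] The cluster reaches that state, and two copies of it can be made to coincide, within a geometric number of periods of length $1/(\Gamma s')$. The mean of this number is $\lesssim1$.
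\end{itemize}

\emph{Step 1: the process without mutations.} Delete all mutations. Let $g(x)$ be the probability of absorption at $\one$, and let $\psi(x)$ be the expected absorption time. By (C), $g$ is increasing. We claim that
\begin{equation}\label{grad}
\psi(x)\lesssim\frac1s,\qquad|\psi(x^v)-\psi(x)|\lesssim\frac1{s_v},\qquad|g(x^v)-g(x)|\lesssim\frac s{s_v},
\end{equation}
and that
\begin{equation}\label{J}
J:=\sum_va_v(0)\big(1-g(\one^v)\big)\gtrsim z_0s\min(1,1/R).
\end{equation}

Until absorption, a single run evolves as a reversible chain on arcs with weights $\pi$. The conductance between $I$ and $I\cup\{v\}$ is within a factor $Q^C$ of $\pi(I)s_v$. This includes the edges to the empty arc and to the full ring. By \eqref{balanced}, we may apply (H) with $\omega\gtrsim s$, taking $o=\zero$ if $R\le1$ and $o=\one$ otherwise. The arc chain is therefore absorbed in expected time $\lesssim1/s$. If there are several runs, any one of them can be coupled with the arc chain until the number of runs falls, because $b_v(2)\ge b_v$. This proves the first bound in \eqref{grad}.

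The other two bounds are then immediate for slow $v$. For fast $v$, run copies from $x$ and $x^v$ identically outside the cluster of $v$, and couple them inside it by (F). Stop when they coincide or when the clock of an adjacent slow agent rings. This takes expected time $\lesssim1/s'$, and the clock comes first with probability $\lesssim s/s'$. Since $0\le g\le1$ and $\psi\lesssim1/s$, both bounds follow.

For \eqref{J}, describe each state of the arc chain by its arc of zeros. The function $1-g$ is the voltage when $\one$ is grounded and $\zero$ is held at one. A single path between them shows that the total current is $\gtrsim s\min(1,R)$. This current crosses the $O(N)$ edges that add a slow agent to an arc of zeros containing no slow agent, possibly the empty arc. Each of these edges has conductance $\lesssim sR$. Hence some arc of at most three zeros, with exactly one slow agent $u$, has $1-g\gtrsim\min(1,1/R)$.

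From $\one^u$, this arc is reached by at most two fast switches, with probability $\gtrsim1$. Thus $1-g(\one^u)\gtrsim\min(1,1/R)$. Agent $u$ has a fast neighbor $v$. From $\one^v$, the first switch is that of $u$ with probability $\gtrsim s/s'$. Since $g$ is increasing,
\[
1-g(\one^v)\gtrsim(s/s')\min(1,1/R).
\]
One of $u,v$ attains the maximum that defines $z_0$, and \eqref{J} follows.

\emph{Step 2: the time to consensus.} Restore the mutations. By \eqref{grad} and Lemma~\ref{lem:mut}, $\LL\psi\le-1+Q^C\delta\le-1/2$ at mixed states. Therefore
\begin{equation}\label{cons}
\text{the expected time to consensus from $x$ is at most }2\psi(x).
\end{equation}

\emph{Step 3: the passage from $\zero$ to $\one$.} Let $t_\uparrow$ be the expected time to reach $\one$ from $\zero$. We show that
\begin{equation}\label{up}
t_\uparrow\gtrsim\frac1{z_1s\min(1,R)}.
\end{equation}
Let $K$ be the transition kernel of one ring of a uniformly chosen slow clock. Let $F_t$ be the kernel of the fast agents over time $t$, with the slow agents fixed. Let $e_\zero$ be the point mass at $\zero$. We claim that for $P=K$, and for $P=F_t$ with any $t\ge0$,
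\begin{equation}\label{kernel}
wP\le(1+Q^C\eta)\,w,\qquad e_\zero P\le e_\zero+Q^C\frac{z_1}\eta\,w.
\end{equation}

For $K$, the first inequality follows from Lemma~\ref{lem:w}. The second holds because a ring changes $\zero$ with probability at most $z_1$, and $w(\zero^v)\ge\eta/\rho$.

Given the slow decisions, both $w$ and $F_t$ factor over the clusters. It therefore suffices to prove the first inequality for one cluster. By (F), there is a time $t_2=Q^C/s'$ at which the laws from any two initial states of the cluster are within $\delta$ in total variation. For $t\le t_2$, Lemma~\ref{lem:w} gives
\[
wF_t\le\exp(4\Gamma\rho\eta s't_2)\,w.
\]
For $t>t_2$, we have $F_t(x,y)\le F_{t_2}(x,y)+\delta$. The cluster has at most four states, whose weights differ by factors of at most $\rho^2/\eta$. The additional term in $(wF_t)(y)$ is thus at most $4\rho^2\eta\,w(y)$, as required.

For the second inequality, a cluster with zero neighbors leaves its zero state at rate at most $2z_1s'$. By (F), it returns in mean time $\lesssim1/s'$. So it is nonzero at time $t$ with probability $\lesssim z_1$. A state with $i\ge1$ nonzero clusters therefore has probability at most $(Q^Cz_1)^i$, and its weight is at least $(\eta/\rho^2)^i$. Since $Q^Cz_1/\eta\le1$, this proves \eqref{kernel}.

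By induction from \eqref{kernel}, starting at $\zero$, the law of the state just before the $i$th slow ring is at most
\[
e_\zero+Q^Ci\,(z_1/\eta)\,w,
\]
as long as $iQ^C\eta\le1$. Let $E_1$ be the set of states with exactly one slow agent at $1$, and $E_0$ the set with exactly one slow agent at $0$. Neither contains $\zero$. On the way to $\one$, the process lies in each of these sets just before some slow ring. Moreover,
\[
w(E_1)\lesssim\eta,\qquad w(E_0)\lesssim\eta R.
\]
Indeed, the exceptional slow agent has at most $N$ positions. She and her adjacent clusters contribute a factor $\lesssim\eta$ relative to the consensus state, and every other cluster contributes at most $1+3\rho^2\eta$. So, for $i$ in the above range, $\one$ is reached using at most $i$ slow rings with probability $\lesssim i^2z_1\min(1,R)$.

Again divide time into trials. A trial starts from $\zero$, runs for time $t_1=Q^C/s$, and then continues until consensus. By \eqref{grad}, \eqref{cons} and a Poisson tail bound, we can choose $t_1$ so that a trial contains $\lesssim1$ slow rings, except with probability $e^{-Q^2}$. By Lemma~\ref{lem:mut} and $T\le\delta^{-N}$,
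\[
z_1\min(1,R)\ge\frac{\delta^N\rho^{-N}}{4N}\ge e^{-Q^2}.
\]
Hence a trial visits $\one$ with probability $p\lesssim z_1\min(1,R)$, and in particular $p\le1/2$. Each unsuccessful trial lasts at least $t_1$, so $t_\uparrow\ge t_1(1/p-1)$. This proves \eqref{up}.

\emph{Step 4: a full cycle.} Start at $\one$ and stop on reaching $\zero$. Let $t_{\rm on}$ and $t_{\rm mix}$ be the expected times spent at $\one$ and at mixed states. They are finite because $z_0>0$ and $\rho<\infty$. The stationary mass of $\one$ is $t_{\rm on}/(t_{\rm on}+t_{\rm mix}+t_\uparrow)$, and it is at least $1-\delta$. Thus
\begin{equation}\label{cycle}
t_{\rm mix}+t_\uparrow\le2\delta t_{\rm on}.
\end{equation}
We have $\LL g(\one)=-J$. At mixed states only mutations contribute to $\LL g$, and mutations to $0$ do not increase $g$. So $\LL g\lesssim z_1s$ there, by \eqref{grad}. Dynkin's formula gives
\begin{equation}\label{dynkin}
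Jt_{\rm on}\le1+Q^Cz_1s\,t_{\rm mix}.
\end{equation}

Suppose $R\ge1$. Then $1\lesssim z_1s\,t_\uparrow$ by \eqref{up}. From \eqref{J}, \eqref{dynkin} and \eqref{cycle},
\[
z_0s\,t_{\rm on}/R\lesssim z_1s\,(t_\uparrow+t_{\rm mix})\le2\delta z_1s\,t_{\rm on},
\]
which is \eqref{goal}.

Suppose $R<1$. By \eqref{cons} and \eqref{grad},
\[
t_{\rm mix}\le t_{\rm on}\sum_v2a_v(0)\psi(\one^v)\lesssim z_0t_{\rm on}.
\]
Since $z_1\le2\Gamma\delta$ and $J\gtrsim z_0s$, the last term in \eqref{dynkin} is at most $Jt_{\rm on}/2$. Hence $t_{\rm on}\lesssim1/(z_0s)$. Now \eqref{up} and \eqref{cycle} give $1/(z_1sR)\lesssim\delta/(z_0s)$, which is again \eqref{goal}.
\end{proof}

\subsection{The Optimal Learning Time}

\begin{thm}\label{thm:lower}
(i) There is an absolute constant $C$ with the following property. Let $N\ge12$, $0<\epsilon\le1/6$ and $0<\delta\le1/3$. If a $\Gamma$-imitation rule learns in time $T$ on the static ring, with margin $\epsilon$ and error $\delta$, then
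\[
T\ge\Big[\big(N\Gamma\log(1/\delta)\big)^C\,\delta\Big]^{-\frac{1-\epsilon}{2\epsilon+C/N}}.
\]

(ii) Let $T^*$ be the infimum of the times in which a single $\Gamma$-imitation rule learns on all time-varying networks, where $\Gamma\ge2$. Along any sequence of parameters with $\epsilon\to0$, $\log(N\Gamma)=o(\log(1/\delta))$ and $\log(1/\delta)=o(\epsilon N)$,
\[
\log T^*=(1+o(1))\,\frac{\log(1/\delta)}\epsilon.
\]
Rule \eqref{rule} attains this value.
\end{thm}

\begin{proof}
(i) The claim is trivial if $\delta>Q_0^{-C_0}$, since $T\ge1$. It is also trivial if $T>\delta^{-N}$. Otherwise, either $\delta>Q^{-C_1}$ or Lemma~\ref{lem:odds} gives $\rho^{2d}\ge Q^{-C}\delta^{-2}$. In both cases
\[
\rho^{d+C}\ge1/(Q_0^C\delta).
\]
For $C\ge4$, the same inequality holds with $\hat\rho$ in place of $\rho$. Lemma~\ref{lem:barrier} then yields
\[
T\ge Q_0^{-C}\,(Q_0^C\delta)^{-(n-1)/(d+C)}.
\]
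Since $n-1\ge N/4$ and $d\le N/3$, the ratio $(n-1)/(d+C)$ is bounded below by a positive absolute constant. The prefactor can therefore be absorbed into the power of $Q_0$ inside the parentheses. The bounds $n-1\ge(1-\epsilon)N/2-2$ and $d<\epsilon N+2$ give the stated exponent after enlarging $C$.

(ii) The upper bound is Theorem~\ref{thm:upper}(ii). For the lower bound, write $L=\log(1/\delta)$ and consider rules with $\log T\le L/\epsilon$. The assumptions give $\log Q_0=o(L)$, $\epsilon N\to\infty$, $n\sim N/2$ and $d\sim\epsilon N$. Lemma~\ref{lem:barrier} shows that $\hat\rho\to1$, so eventually $\rho=\hat\rho$. Put $\alpha_+=\log r_+$ and $\alpha_-=-\log r_-$. By Lemma~\ref{lem:odds},
\begin{equation}\label{sum}
n(\alpha_++\alpha_-)\ge(1-o(1))L/\epsilon.
\end{equation}
If one of $\alpha_\pm$ is at most $10N^{-1}\log N$, then $\log\rho\ge\alpha_++\alpha_--10N^{-1}\log N$, and Lemma~\ref{lem:barrier} finishes the proof.

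Assume that both are larger. We show that an adversary can make the two biases add up to a single barrier. Let
\[
\Delta_-=a_--b_->0,\qquad\Delta_+=b_+-a_+>0.
\]
Then $s_\pm\le N\Delta_\pm$. By the mirror symmetry, assume $\Delta_+\le\Delta_-$. Take $n$ negative and $N-n$ positive agents, and start at $\zero$. The process must reach $\one$ by time $T$ with probability at least $1/2$.

Let $i$ and $j$ be the numbers of positive and negative agents at $1$. The adversary always arranges the agents in a ring on which the ones form an arc. When $2\le i+j\le N-2$, there are two disagreeing links with four distinct ends. The adversary puts negative agents at as many of these ends as possible. Define
\[
\xi_-=e^{(1-\epsilon)\alpha_-},\qquad\xi_+=1+(1-2\epsilon)\frac{\Delta_+}{b_+},\qquad\omega=\frac{\Delta_+}{16\Delta_-},\qquad W=\xi_+^i\,(1+\omega\xi_-^j).
\]
Then $\log\xi_\pm=(1-o(1))\alpha_\pm$. With $D=a_-(1-1/\xi_-)$, we eventually have $\xi_\pm\le2$ and
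\[
(1-\epsilon)\Delta_-\le D\le\Delta_-,\qquad b_-(\xi_--1)=De^{-\epsilon\alpha_-}\le(1-N^{-2})D,\qquad a_+\Big(1-\frac1{\xi_+}\Big)\ge\frac{\Delta_+}2.
\]
Each disagreeing link is of one of three kinds. We bound its contribution to $\LL W/\xi_+^i$.
\begin{itemize}
\item Both ends are negative. The contribution is at most $-D\omega\xi_-^j/N^2$.
\item The end at $1$ is positive. Then $j\le1$ and the other end is negative. The contribution is at most $2D\omega-\Delta_+/2\le-3\Delta_+/8$.
\item The end at $0$ is positive. Then $j\ge n-1$ and the other end is negative. The contribution is
\[
(1-2\epsilon)\Delta_+(1+\omega\xi_-^j)-D\omega\xi_-^j\le\Delta_+\big(1-\epsilon\xi_-^j/16\big),
\]
where $\xi_-^j\ge N^2$ and $\epsilon\ge1/N$.
\end{itemize}
In each case the contribution is eventually at most $-\Delta_+\xi_-^j/(32N^2)$. Mutations add at most $O(\Gamma\delta N^2\Delta_+\xi_-^j)$, by Lemma~\ref{lem:mut} and $s_\pm\le N\Delta_\pm$. Hence $\LL W\le0$ when $2\le i+j\le N-2$.

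When $i+j\le1$, each agent $v$ at $0$ switches at rate at most $s_v$, so $\LL W\le CN^2\Delta_+$. We always have $W\ge W(\zero)$. When $i+j$ first equals $N-1$,
\[
W-W(\zero)\ge\omega\big[(\xi_+\xi_-)^{n-1}-1\big].
\]
Stopping at that time or at $T$, whichever comes first, gives
\[
\tfrac12\,\omega\big[(\xi_+\xi_-)^{n-1}-1\big]\le CN^2\Delta_+T.
\]
Since $\Delta_+/\omega\le16$, we obtain $\log T\ge(1-o(1))\,n(\alpha_++\alpha_-)-O(\log N)$. The claim follows from \eqref{sum}.
\end{proof}

\begin{rem}
Let $2\le\Gamma\le N$, $1/N\le\epsilon\le1/6$ and $\delta\le N^{-C}$ with $C$ large. By Theorems~\ref{thm:upper} and \ref{thm:lower}(i), the optimal learning time of $\Gamma$-imitation rules over static networks is $\delta^{-\Theta(1/\epsilon)}$. At error $\delta=N^{-C}$, polynomial time is therefore possible exactly when the margin stays bounded away from zero. Resolving a majority of a single signal takes time $N^{\Theta(N)}$.
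\end{rem}

\begin{rem}
The lower bounds also hold, with $\Gamma=2$, for every rule that reads one uniformly chosen neighbor per update, whether or not it is monotone. Such a rule is affine in $j$, so its rates are at most $2s_\ell$ and Lemma~\ref{lem:mut} applies. Suppose monotonicity fails for some $\sigma\in\{\pm1\}$, say $b_\sigma(0)>b_\sigma(2)$. Then all $b_\sigma(j)$ are at most $4\delta s_\sigma$, and $a_\sigma(j)$ is increasing in $j$. The domination in Lemma~\ref{lem:barrier} remains valid with $\hat\rho=\delta^{-1/4}$. It gives $T\ge Q_0^{-C}\delta^{-(n-1)/4}$, which implies both lower bounds.
\end{rem}

\section{Conclusion}

Agents with bounded log-likelihood ratios who know the network size can reach the centralized decision on every connected undirected network while storing and showing a single bit. For imitation rules that must succeed from every initial state with sufficiently small error, the time required is exponential in the inverse margin. In the regime of Theorem~\ref{thm:lower}(ii), the proposed rule has the optimal exponent on time-varying networks, and its exponent on static networks is within a factor $2+o(1)$ of optimal. We have not closed this factor. The lower bounds also leave open constant error probabilities, a start from random guesses, and rules that read several neighbors and lie outside the imitation class.

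\end{document}
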